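# Penalised least squares under a weak spectral gap: the price of non-Gaussian errors for an arbitrary regularisation norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider least squares estimators penalised by an arbitrary norm in fixed design regression. The errors are centred and form independent blocks of any size, each satisfying a weak spectral gap (weak Poincaré) inequality with rate $\gamma$. A single block is allowed. We study the factor by which the noise level that governs the tuning parameter can exceed its Gaussian value, in the worst case over designs and over such errors. For constant and logarithmic rates this factor has the exact order $\sqrt{\gamma(1/4k)\log 2k}$, where $k$ is the largest dimension of a Lasso penalty that is, up to a factor 2, a quotient of the given norm. For the rate $s^{-2/\alpha}$, $\alpha>2$, it is finite if and only if the dual norm has some cotype $q<\alpha$. We deduce oracle inequalities with leading constant one. For constant and logarithmic rates, no estimator can remove the factor from the slow rate bound. The main tool is a coordinate-free version of soft thresholding, valid for every law with a spectral gap.

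## 1 Introduction

Consider the regression model $\mathbf Y=\mathbf f+\xi$ in $\mathbb R^n$, a real Banach space $(\mathcal B,\|\cdot\|)$, a bounded linear design $\mathbb X:\mathcal B\to\mathbb R^n$, and the estimator

$$\hat\beta\in\arg\min_{\beta\in\mathcal B}\ \|\mathbf Y-\mathbb X\beta\|_n^2+\lambda\|\beta\|,\qquad \|x\|_n^2=\frac1n\sum_i x_i^2. \tag{1}$$

For Gaussian errors, Bellec, Lecué and Tsybakov [6, 7] obtained oracle inequalities from two ingredients. One is concentration of measure. The other is a bound on the noise level $\|\mathbb X^T\xi\|_*/n$, which $\lambda$ must exceed. Abdillahi-Ali, Azzaoui, Guillin, Le Mailloux and Matsui [1] extended the first ingredient to laws satisfying the weak spectral gap inequality of [20, 5]:

$$\operatorname{Var}h(\xi)\le\gamma(s)\,\mathbb E|\nabla h(\xi)|^2+s\operatorname{Osc}(h)^2\qquad\text{for all }s>0. \tag{2}$$

The second ingredient remains a hypothesis in their general theorem. They verify it by union bounds for two product laws, with the Lasso or the group Lasso. Other work on non-Gaussian errors assumes independence [14], or weak dependence and mixing conditions [3, 22]. This leaves a basic question: for which penalties does (2) give the Gaussian noise level, and what is lost for the others?

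We answer it in terms of one integer. The *Lasso dimension* $k=k(\mathcal B)$ is the supremum of the integers $m$ for which there are $b_1,\dots,b_m\in\mathcal B^*$ with

$$\max_i|a_i|\le\Big\|\sum_ia_ib_i\Big\|_*\le2\max_i|a_i|\qquad\text{for all }a\in\mathbb R^m. \tag{3}$$

Equivalently, $\ell_1^m$ is 2-isomorphic to a quotient of $\mathcal B$. Let $G$ be a standard Gaussian vector. For constant and logarithmic rates, our main result is

$$\sup_{n,\,\mathbb X,\,\xi}\ \frac{\mathbb E\|\mathbb X^T\xi\|_*}{\mathbb E\|\mathbb X^TG\|_*}\ \asymp\ \sqrt{\gamma\Big(\frac1{4k}\Big)\log 2k}\,.$$

The supremum is over all designs and all centred errors made of independent blocks that satisfy (2). The sample size, the dimension of $\mathcal B$ and the number and sizes of the blocks play no further role. Thus a penalty can be hurt by such errors exactly to the extent that it contains a Lasso. For $\gamma(s)=s^{-2/\alpha}$ with $\alpha>2$, the supremum is finite if and only if $\mathcal B^*$ has some cotype $q<\alpha$.

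For independent scalar errors, the link between Gaussian comparison and cotype is due to Maurey and Pisier [19]; see also [18, Chapter 9]. The closest results that we know for dependent coordinates assume log-concavity. Latała [16] treats unconditional log-concave vectors in spaces of finite cotype by reducing to the independent case. Eldan and Lehec [13] treat all isotropic log-concave vectors and all norms, with a factor at least $\sqrt{\log n}$. By the recent proofs of the Kannan–Lovász–Simonovits conjecture [8, 4], which we do not use, these vectors satisfy (2) with a universal constant rate. Here no convexity, symmetry or independence is assumed inside a block.

The classical proofs truncate each coordinate, which has no meaning for a general law. Our substitute is Theorem 2.1. A centred vector with a spectral gap splits into a part dominated by a Gaussian and a *contraction* of the vector with exponentially small covariance. The remainder keeps the spectral gap, and so does a sum of many independent copies of it. The quantity to be bounded then appears on both sides of an inequality, and this closes the argument.

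The sharpness statements concern the worst design. We do not determine the worst noise for each fixed design. For polynomial rates we obtain upper and lower bounds and the finiteness criterion, but no exact order.

Section 2 contains the tools, Section 3 the main results, and Section 4 applications to particular penalties.

## 2 Statement of the problem and preliminary results

A *rate* is a non-increasing function $\gamma:(0,\infty)\to(0,\infty)$ with $\int_0^1\sqrt\gamma<\infty$. We take it constant on $[1/4,\infty)$, where (2) is void. A rate is *logarithmic* with constant $D$ if $\gamma(s^2)\le D\gamma(s)$ for $s\le1/4$. Constant rates are logarithmic.

Test functions in (2) are $C^1$ and bounded, with bounded gradient, and $\operatorname{Osc}(h)=\sup h-\inf h$. Let $\mathcal N(\gamma)$ be the class of centred random vectors whose coordinates split into independent blocks, each satisfying (2). For $\mathcal B\neq\{0\}$ put

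$$w(\mathbb X)=\mathbb E\|\mathbb X^TG\|_*,\qquad \Pi(\mathcal B,\gamma)=\sup\Big\{\frac{\mathbb E\|\mathbb X^T\xi\|_*}{w(\mathbb X)}:\ n\ge1,\ \mathbb X\ne0,\ \xi\in\mathcal N(\gamma)\Big\}.$$

We call $\Pi$ the *price* of the noise class for the norm.

The letters $C,c$ denote positive constants, universal unless indexed. Random signs $\varepsilon_i$, standard Gaussian variables $\zeta_i$ and the vector $G$ are independent of everything else. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\operatorname{sd}(U)=(\mathbb E|U-\mathbb EU|^2)^{1/2}$. The relation $U\le_{cx}U'$ means $\mathbb E\Phi(U)\le\mathbb E\Phi(U')$ for all convex $\Phi$. It is preserved by independent sums.

The Poincaré constant $C_P(U)$ is the best constant in $\operatorname{Var}h(U)\le C_P\,\mathbb E|\nabla h(U)|^2$. By truncation this inequality extends to $C^1$ functions with bounded gradient, so $\operatorname{Cov}U\preceq C_P(U)I$. Smooth 1-Lipschitz maps do not increase $C_P$, and the constant of a product law is the largest constant of its factors.

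We use four classical results.

- **Caffarelli's contraction theorem** ([9], in the form stated in [11]). Let $Z$ have a finite second moment and a density $e^{-W}$ on $\mathbb R^n$, with $W$ smooth and $\nabla^2W\preceq\sigma^{-2}I$. Then there is a 1-Lipschitz map $T$, the gradient of a convex function, such that $T(Z)$ has the law of $\sigma G$.
- **Cheeger's inequality** [17]. Let $Q$ be a symmetric probability measure with both marginals $\nu$. If $Q(B\times B^c)\ge\theta\nu(B)$ whenever $\nu(B)\le1/2$, then $\frac12\int(h(x)-h(y))^2dQ\ge\frac{\theta^2}8\operatorname{Var}_\nu h$ for $h\in L^2(\nu)$.
- **Tail comparison** [18, Lemma 4.6]. Let $(\eta_i)$ and $(\eta_i')$ be sequences of independent symmetric variables. If $\mathbb P(|\eta_i|>t)\le K\,\mathbb P(|\eta_i'|>t)$ for all $i$ and $t$, with $K\ge1$, then $\mathbb E\|\sum\eta_ib_i\|_*\le K\,\mathbb E\|\sum\eta_i'b_i\|_*$.
- **The Maurey–Pisier theorem** [19]. A space has cotype $q$ if $(\sum\|b_i\|^q)^{1/q}\le K\,\mathbb E\|\sum\varepsilon_ib_i\|$ for some $K$ and all finite families. Let $q_*\in[2,\infty]$ be the infimum of the cotypes of an infinite-dimensional Banach space. Then the space contains 2-isomorphic copies of $\ell_{q_*}^m$ for every $m$.

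### 2.1 The geometry of the penalty

Let $\kappa_m$ and $g_m$ be the best constants such that, for all $b_1,\dots,b_m\in\mathcal B^*$,

$$\frac1m\sum_i\|b_i\|_*\le\kappa_m\,\mathbb E\Big\|\sum_i\varepsilon_ib_i\Big\|_*,\qquad \frac1m\sum_i\|b_i\|_*\le g_m\,\mathbb E\Big\|\sum_i\zeta_ib_i\Big\|_*.$$

The next lemma is classical in substance. Its last part combines the Alon–Milman theorem [2], proved as in [21], with James's blocking argument [15].

**Lemma 2.1.**

1. *For i.i.d. symmetric integrable $\eta_1,\dots,\eta_m$,*
$$\mathbb E\Big\|\sum_i\eta_ib_i\Big\|_*\ge\big(\mathbb E\max_i|\eta_i|\big)\,\frac1m\sum_i\|b_i\|_*.$$
*We have $g_m\le C/\sqrt{\log2m}$ for all $m$, and $g_m\ge c/\sqrt{\log2m}$ for $m\le k$.*
2. *For all $m$ and $l$, $g_{ml}\le g_m\kappa_l$.*
3. *If $m\ge(2k)^{40}$, then $\kappa_m\le1/4$.*

*Proof.* 1. Conditioning on the $|\eta_i|$ and using Jensen's inequality bounds the left side below by $\mathbb E\max_i|\eta_i|\|b_i\|_*$. The function $a\mapsto\mathbb E\max_i|\eta_i|a_i$ is convex and permutation invariant, so averaging the $a_i$ does not increase it. The bounds on $g_m$ follow from this, from (3), and from $\mathbb E\max_{i\le m}|\zeta_i|\asymp\sqrt{\log2m}$.

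2. Split the vectors into $l$ groups of size $m$. Apply the definition of $g_m$ in each group, then that of $\kappa_l$ to the $l$ Gaussian sums. The extra signs do not change the law of the total sum.

3. Suppose not, and take $b_i$ with $\mathbb E\|\sum\varepsilon_ib_i\|_*=1$ and average norm greater than $1/4$. Each norm is at most 1, so at least $m/7$ of the norms are at least $1/8$.

Select each index independently with probability $m^{-1/2}$, and let $A$ be the selected set. Symmetrisation, the contraction principle and Khintchine's inequality give

$$\mathbb E\sup_{\|\beta\|\le1}\sum_{i\in A}|b_i(\beta)|\le m^{-1/2}\sup_{\|\beta\|\le1}\sum_{i\le m}|b_i(\beta)|+2\le4.$$

By the inequalities of Markov and Chebyshev, for some $A$ this supremum is at most 12 and $A$ contains at least $\sqrt m/16\ge(k+1)^{16}$ vectors of norm at least $1/8$.

Call $(x_i)$ a $K$-system if $\|x_i\|_*\ge1$ and $\|\sum a_ix_i\|_*\le K\max|a_i|$ for all $a$. After multiplication by 8, we have a 96-system of size $(k+1)^{16}$.

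A $K$-system of size $l^2$ yields a $\sqrt K$-system of size $l$. Indeed, split it into $l$ groups of size $l$. Either one group is a $\sqrt K$-system, or each has a combination with coefficients in $[-1,1]$ and norm greater than $\sqrt K$. In the second case, divide these combinations by $\sqrt K$.

Since $96^{1/16}<4/3$, four such steps give a $\frac43$-system of size $k+1$. If $|a_j|=\max_i|a_i|=1$, then

$$2\le\Big\|\sum_ia_ix_i\Big\|_*+\Big\|a_jx_j-\sum_{i\ne j}a_ix_i\Big\|_*\le\Big\|\sum_ia_ix_i\Big\|_*+\frac43.$$

So the $k+1$ vectors $\frac32x_i$ satisfy (3), a contradiction. □

### 2.2 Soft thresholding of a vector with a spectral gap

Let $U$ be centred, with $C_P(U)\le1$ and $\operatorname{Cov}U\preceq v^2I$. Let $\psi$ be $C^1$ with bounded gradient. The Poincaré inequality for $\psi(x)-\langle\mathbb E\nabla\psi(U),x\rangle$ and the triangle inequality give

$$\operatorname{sd}\psi(U)\le v\,|\mathbb E\nabla\psi(U)|+\operatorname{sd}\nabla\psi(U). \tag{4}$$

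By Minkowski's inequality, (4) also holds for tensor-valued $\psi$. Separating the linear part in this way is a device found in [12], and its iteration underlies the Appell expansions of [4].

**Lemma 2.2.** *Let $U$ be as above with $v=2^{-d}$, for an integer $d\ge0$. Let $Z=U+\sigma G$ with $\sigma>0$ and $\sigma^2\ge4d$. For every square integrable $h(Z)$,*

$$\operatorname{sd}\mathbb E[h(Z)\mid U]\le\frac{4v}\sigma\operatorname{sd}h(Z).$$

*Proof.* By density we may take $h$ bounded, with $\mathbb Eh(Z)=0$ and $\mathbb Eh(Z)^2=1$. Put $\psi(x)=\mathbb Eh(x+\sigma G)$. Parseval's identity for Hermite polynomials gives

$$|\nabla^l\psi(x)|^2\le l!\,\sigma^{-2l}\,\mathbb Eh(x+\sigma G)^2. \tag{5}$$

If $d=0$, use the Poincaré inequality and (5) with $l=1$. Otherwise, (5) bounds the $L^2$ norm of $\nabla^l\psi(U)$ by $2^{1-l}/\sigma$ for $1\le l\le d$. Applying (4) to $\psi,\nabla\psi,\dots,\nabla^{d-1}\psi$, we get

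$$\operatorname{sd}\psi(U)\le\frac v\sigma\sum_{l=1}^d2^{1-l}+\frac{2^{1-d}}\sigma\le\frac{4v}\sigma.\qquad\square$$

**Theorem 2.1.** *Let $U$ be a centred vector in $\mathbb R^n$ with $C_P(U)\le1$. For every integer $d\ge1$ there is a smooth 1-Lipschitz map $R:\mathbb R^n\to\mathbb R^n$ such that*

$$\mathbb ER(U)=0,\qquad\operatorname{Cov}R(U)\preceq4^{-d}I,\qquad U-R(U)\le_{cx}160\sqrt d\;G.$$

*Proof.* We first describe one step. Suppose that $\operatorname{Cov}U\preceq v^2I$ with $v=2^{-e}$, for an integer $e\ge0$. Set

$$\sigma^2=2^{11}(e+1),\qquad\rho=4v/\sigma,\qquad Z=U+\sigma G.$$

The density of $Z$, multiplied by $\exp(|z|^2/2\sigma^2)$, is a Laplace transform and hence log-convex. Caffarelli's theorem therefore provides a map $T$ sending $Z$ to $\sigma G$. Put

$$S(z)=z-T(z),\qquad R_1(x)=\mathbb ES(x+\sigma G).$$

Almost everywhere, the Jacobian $J$ of $S$ is symmetric and $0\preceq J\preceq I$. Thus $R_1$ is smooth and 1-Lipschitz. Moreover $R_1(U)$ is centred, and

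$$U-R_1(U)=\mathbb E[T(Z)\mid U]\le_{cx}\sigma G. \tag{6}$$

Fix a unit vector $u$. Decompose the variance of $\langle u,T(Z)\rangle$ by conditioning on $U$. The Gaussian Poincaré inequality and Lemma 2.2 give

$$\sigma^2=\operatorname{Var}\langle u,T(Z)\rangle\le\sigma^2\,\mathbb E|(I-J(Z))u|^2+\rho^2\sigma^2.$$

Since $|(I-J)u|^2+|Ju|^2\le1$, it follows that $\mathbb E|J(Z)u|^2\le\rho^2$.

Now apply the same two inequalities to $\langle u,S(Z)\rangle$, whose conditional mean is $\langle u,R_1(U)\rangle$:

$$\operatorname{Var}\langle u,R_1(U)\rangle\le\rho^2\operatorname{Var}\langle u,S(Z)\rangle\le\rho^2\big(\operatorname{Var}\langle u,R_1(U)\rangle+\sigma^2\rho^2\big).$$

As $\rho^2\le1/2$, we obtain

$$\operatorname{Var}\langle u,R_1(U)\rangle\le2\sigma^2\rho^4=\frac{2^9v^4}{\sigma^2}\le4^{-(2e+1)}.$$

Hence $R_1(U)$ satisfies the same assumptions as $U$, with $2e+1$ in place of $e$.

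Start from $e=0$ and iterate. At step $j=0,1,\dots$ we have $e=2^j-1$ and $\sigma_j^2=2^{11+j}$. Stop after the least number $l$ of steps with $2^l-1\ge d$, so that $2^l\le2d$. Let $R$ be the composition of the $l$ maps.

By (6), $U-R(U)$ is a sum of vectors $V_j\le_{cx}\sigma_jG$. With $\bar\sigma=\sum_{j<l}\sigma_j$, every convex $\Phi$ satisfies

$$\mathbb E\Phi\Big(\sum_jV_j\Big)\le\sum_j\frac{\sigma_j}{\bar\sigma}\,\mathbb E\Phi\Big(\frac{\bar\sigma}{\sigma_j}V_j\Big)\le\mathbb E\Phi(\bar\sigma G).$$

Finally, $\bar\sigma\le110\cdot2^{l/2}\le160\sqrt d$. □

The order $\sqrt d$ is optimal. Take $n=4^d$ independent Laplace coordinates. Then $\mathbb E|R(U)|\le1$, while $\mathbb E\max_i|U_i|\asymp d$ and $\mathbb E\max_i|G_i|\asymp\sqrt d$.

The next lemma shows that many remainders can be added without destroying the spectral gap. Improvements of subadditivity in terms of the covariance were obtained by Courtade [12].

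**Lemma 2.3.** *Let $U_1,\dots,U_m$ be independent and centred, with $C_P(U_i)\le1$ and $\operatorname{Cov}U_i\preceq I/m$. Then $C_P(\sum_iU_i)\le4$.*

*Proof.* For a test function $h$, put $F=h(\sum U_i)$ and $H=\nabla h(\sum U_i)$. Let $\mathbb E_i$ denote integration in $U_i$. The Hoeffding components

$$F_A=\prod_{l\in A}(1-\mathbb E_l)\prod_{l\notin A}\mathbb E_l\,F,\qquad A\subset\{1,\dots,m\},$$

are orthogonal and sum to $F$. Define $H_A$ in the same way.

For $A\ne\emptyset$ let $i=\min A$. Apply (4), in the variable $U_i$, to $\prod_{l\in A\setminus\{i\}}(1-\mathbb E_l)\prod_{l\notin A}\mathbb E_lF$. Its gradient in that variable is the same expression with $H$ in place of $F$. Taking $L^2$ norms in the other variables gives

$$\|F_A\|_{L^2}\le m^{-1/2}\|H_{A\setminus\{i\}}\|_{L^2}+\|H_A\|_{L^2}.$$

Each set occurs at most $m$ times as $A\setminus\{\min A\}$. Taking $\ell_2$ norms over $A$ yields $\operatorname{sd}F\le2\|H\|_{L^2}$. □

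### 2.3 Reduction of the weak inequality

Put $\Delta_j=\sqrt{8\gamma(2^{-j-3})}$ and $t_j=\Delta_0+\dots+\Delta_{j-1}$, with $t_0=0$. We use the following form of the concentration argument of [5].

**Lemma 2.4.** *If a law $\nu$ satisfies (2) and $\nu(A)\ge1/2$, then $\nu\{\operatorname{dist}(\cdot,A)\ge t_j\}\le2^{-j}$ for all $j\ge0$.*

*Proof.* The case $j=0$ is trivial. Assume the claim for $j$. Apply (2) with $s=2^{-j-3}$ to mollifications of $h=\min\{1,(\operatorname{dist}(\cdot,A)-t_j)_+/\Delta_j\}$. In the limit,

$$\tfrac12\,\nu\{\operatorname{dist}(\cdot,A)\ge t_{j+1}\}\le\operatorname{Var}_\nu h\le\tfrac18\,2^{-j}+2^{-j-3}=2^{-j-2}.\qquad\square$$

The next proof uses the Gaussian resampling chain studied in [10], and the familiar graph argument of deleting a maximal poorly expanding set.

**Proposition 2.1.** *A vector satisfying (2) can be written, on an enlarged probability space, as $a+U+V$ with $a$ deterministic, in such a way that:*

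1. *$\mathbb P(|V|>t_j)\le2^{-j}$ for all $j\ge0$;*
2. *$\varepsilon U\le_{cx}\varepsilon U'$ for a centred vector $U'$ with $C_P(U')\le2^{15}\gamma(1/64)$.*

*Proof.* Let $\xi$ be the vector, $\nu$ its law, $\sigma^2=16\gamma(1/64)$ and $Z=\xi+\sigma G$. For a Borel set $A$, let $p_A$ be the density of the convolution of $\nu|_A$ with the law of $\sigma G$. Let $p$ be the density of $Z$, and define

$$Q(A,B)=\mathbb E\big[\mathbb P(\xi\in A\mid Z)\,\mathbb P(\xi\in B\mid Z)\big]=\int\frac{p_Ap_B}p.$$

*Step 1: large sets expand.* The function $\psi(x)=\mathbb E(p_A/p)(x+\sigma G)$ takes values in $[0,1]$. By (5), applied to $p_A/p-1/2$, we have $|\nabla\psi|\le1/(2\sigma)$. So (2) with $s=1/64$ gives $\operatorname{Var}_\nu\psi\le1/32$. With $v_A=\nu(A)\nu(A^c)$,

$$Q(A,A^c)=v_A-\operatorname{Cov}_\nu(\mathbf 1_A,\psi)\ge v_A-\sqrt{v_A/32}.$$

If $1/4\le\nu(A)\le2/3$, this is at least $v_A/2\ge\nu(A)/6$.

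*Step 2: deletion.* Consider the sets with $\nu(A)\le2/3$ and $Q(A,A^c)\le\nu(A)/8$. This family contains the empty set and is closed under increasing unions. It therefore has an element $A_0$ that is maximal up to null sets. By Step 1, $\nu(A_0)<1/4$.

Let $\Omega=A_0^c$. If $B\subset\Omega$ and $0<\nu(B)\le\nu(\Omega)/2$, then $Q(B,\Omega\setminus B)\ge\nu(B)/8$. Otherwise $A_0\cup B$ would belong to the family.

Let $\xi'$ have law $\nu'=\nu(\cdot\mid\Omega)$, let $Z'=\xi'+\sigma G$, and define $Q'$ from this pair. Since $p_\Omega\le p$, the same sets $B$ satisfy

$$Q'(B,\Omega\setminus B)=\frac1{\nu(\Omega)}\int\frac{p_Bp_{\Omega\setminus B}}{p_\Omega}\ge\frac{\nu'(B)}8.$$

Cheeger's inequality gives $\mathbb E\operatorname{Var}(h(\xi')\mid Z')\ge2^{-9}\operatorname{Var}h(\xi')$. The conditional expectation operators between centred functions of $\xi'$ and of $Z'$ are adjoint, so they have the same norm. Hence

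$$\operatorname{Var}h(Z')\le2^9\,\mathbb E\operatorname{Var}(h(Z')\mid\xi')\le2^9\sigma^2\,\mathbb E|\nabla h(Z')|^2.$$

Set $a=\mathbb E\xi'$ and $U'=2(Z'-a)$. Then $C_P(U')\le2^{15}\gamma(1/64)$.

*Step 3: moving the deleted mass.* We transport $\nu|_{A_0}$ into a part of $\nu|_\Omega$ in stages $j=1,2,\dots$. At stage $j$, match as much as possible of the remaining source with the remaining target, using only pairs at distance at most $t_j$. A partial coupling of maximal mass exists by weak compactness.

After this stage the supports of the two remainders are at distance at least $t_j$, since otherwise more mass could be matched. The remaining target has mass at least $1/2$, and both remainders are bounded by $\nu$. By Lemma 2.4, the remaining source has mass at most $2^{-j}$.

Leaving the points of $\Omega$ fixed, we obtain a coupling $(\xi,\xi^\circ)$ with $\mathbb P(|\xi-\xi^\circ|>t_j)\le2^{-j}$. The law of $\xi^\circ$ is at most $2\nu'$. Take $V=\xi-\xi^\circ$ and $U=\xi^\circ-a$.

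For convex $\Phi$, the function $\Psi(x)=\frac12(\Phi(x)+\Phi(-x))-\Phi(0)$ is convex, non-negative and zero at the origin. Therefore

$$\mathbb E\Psi(U)\le2\,\mathbb E\Psi(\xi'-a)\le\mathbb E\Psi(2(\xi'-a))\le\mathbb E\Psi(U'),$$

which is assertion 2. □

## 3 Main results and oracle inequalities

**Theorem 3.1.** *For every Banach space $\mathcal B\ne\{0\}$ and every rate $\gamma$,*

$$c\,\sup_{m\ge1}\ g_m\int_{1/m}^2\sqrt{\gamma(s)}\,\frac{ds}s\ \le\ \Pi(\mathcal B,\gamma)\ \le\ C\sum_{j\ge0}g_{2^j}\sqrt{\gamma(2^{-j-6})}. \tag{7}$$

*Proof.* By Lemma 2.1,

$$\sum_{j\ge0}g_{2^j}\ge c\sqrt{\log2k}. \tag{8}$$

For the upper bound we may thus assume $k<\infty$. Fix a design and write $N(x)=\|\mathbb X^Tx\|_*$ and $w=w(\mathbb X)$.

*Step 1: vectors with a spectral gap.* Let $W$ be the supremum of $\mathbb EN(U)$ over centred vectors $U$ in $\mathbb R^n$ with $C_P(U)\le1$. It is finite, because $\mathbb E|U|^2\le n$.

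Take $d=\lceil20\log_22k\rceil$ and $m=4^d$, so that $\kappa_m\le1/4$. Given such a $U$, let $R$ be the map of Theorem 2.1, and let $R^{(1)},\dots,R^{(m)}$ be independent copies of $R(U)$. Each has Poincaré constant at most 1 and covariance at most $I/m$. For fixed signs, Lemma 2.3 shows that $\frac12\sum_i\varepsilon_iR^{(i)}$ is admissible in the definition of $W$. Consequently

$$\mathbb EN(R(U))\le\kappa_m\,\mathbb EN\Big(\sum_i\varepsilon_iR^{(i)}\Big)\le\frac W2.$$

Also $\mathbb EN(U-R(U))\le160\sqrt d\,w$. Taking the supremum over $U$ gives $W\le160\sqrt d\,w+W/2$, and so

$$W\le C\sqrt{\log2k}\;w. \tag{9}$$

*Step 2: rare bounded blocks.* Let $V_i$ be independent vectors lying in mutually orthogonal subspaces, with $|V_i|\le1$ and $\mathbb P(V_i\ne0)\le1/m$, where $m$ is now any positive integer. We claim that

$$\mathbb EN\Big(\sum_i\varepsilon_iV_i\Big)\le Cg_mw. \tag{10}$$

In law, $V_i=\mathbf 1_{\{l(i)=1\}}\theta_i$, where the labels $l(i)$ are uniform on $\{1,\dots,m\}$, $|\theta_i|\le1$, and all these variables are independent. The $m$ sums $\sum_{i:\,l(i)=l}\varepsilon_i\theta_i$ have the same law. The definition of $g_m$ therefore gives

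$$\mathbb EN\Big(\sum_i\varepsilon_iV_i\Big)\le g_m\,\mathbb EN\Big(\sum_i\varepsilon_i\zeta_{l(i)}\theta_i\Big).$$

Condition on $\zeta_1,\dots,\zeta_m$ and on the $\theta_i$. Put $A=\frac1m\sum_le^{\zeta_l^2/4}$, and let $\zeta_i'$ be new standard Gaussian variables. The multipliers $\varepsilon_i\zeta_{l(i)}$ are independent and symmetric, and their tails are at most $Ae^{-t^2/4}\le CA\,\mathbb P(2|\zeta_i'|>t)$.

By tail comparison, the conditional expectation is at most $CA\,\mathbb E_{\zeta'}N(\sum\zeta_i'\theta_i)$. This is at most $CAw$, because $\sum\theta_i\theta_i^T\preceq I$. Since $\mathbb EA=\sqrt2$, (10) follows.

*Step 3: the upper bound.* Write $\xi\in\mathcal N(\gamma)$ as the sum of its blocks, each placed in its coordinate subspace. Decompose them independently as $a_i+U_i+V_i$ by Proposition 2.1. Symmetrisation gives

$$\mathbb EN(\xi)\le2\,\mathbb EN\Big(\sum_i\varepsilon_iU_i\Big)+2\,\mathbb EN\Big(\sum_i\varepsilon_iV_i\Big).$$

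In the first term we may replace $U_i$ by $U_i'$. For fixed signs, $\sum\varepsilon_iU_i'$ is a centred product vector. By (9), the first term is at most $C\sqrt{\gamma(1/64)\log2k}\,w$.

For the second term, write $V_i=\sum_{j\ge0}V_{ij}$, where $V_{ij}$ has the direction of $V_i$ and the length $\min\{(|V_i|-t_j)_+,\Delta_j\}$. Then $|V_{ij}|\le\Delta_j$ and $\mathbb P(V_{ij}\ne0)\le2^{-j}$. By (10), the second term is at most $Cw\sum_j\Delta_jg_{2^j}$. With (8) and the monotonicity of $\gamma$, this proves the upper bound.

*Step 4: the lower bound.* Let $\mathcal E$ have density $\frac12e^{-|x|}$, so that $C_P(\mathcal E)=4$. Define

$$\eta=\varphi(\mathcal E),\qquad\varphi(x)=\int_0^x\sqrt{\gamma(2e^{-|y|})/8}\;dy. \tag{11}$$

This variable is symmetric and integrable. Given $s<1/4$, let $\bar{\mathcal E}$ be $\mathcal E$ clipped at $\pm\log(2/s)$. Clipping occurs with probability $s/2$, and $\varphi'^2\le\gamma(s)/8$ between the clipping levels. Hence

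$$\operatorname{Var}h(\eta)\le2\operatorname{Var}h(\varphi(\bar{\mathcal E}))+s\operatorname{Osc}(h)^2\le\gamma(s)\,\mathbb Eh'(\eta)^2+s\operatorname{Osc}(h)^2.$$

So $m$ independent copies of $\eta$ form a vector in $\mathcal N(\gamma)$. With probability at least $1-e^{-1/2}$, their largest absolute value is at least

$$\varphi(\log2m)=8^{-1/2}\int_{1/m}^2\sqrt{\gamma(s)}\,\frac{ds}s.$$

Take as rows of the design vectors $b_1,\dots,b_m$ that nearly attain $g_m$, and apply part 1 of Lemma 2.1. □

**Theorem 3.2.** *If $k=\infty$, then $\Pi(\mathcal B,\gamma)=\infty$ for every rate. Moreover:*

1. *If $k<\infty$ and $\gamma$ is logarithmic with constant $D$, then*
$$c_D\sqrt{\gamma\Big(\frac1{4k}\Big)\log2k}\ \le\ \Pi(\mathcal B,\gamma)\ \le\ C_D\sqrt{\gamma\Big(\frac1{4k}\Big)\log2k}.$$
2. *If $\gamma(s)=s^{-2/\alpha}$ on $(0,1/4]$, with $\alpha>2$, then $\Pi(\mathcal B,\gamma)<\infty$ if and only if $\mathcal B^*$ has some cotype $q<\alpha$.*

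*Proof.* For every $m\le k$, the left side of (7) is at least $c\sqrt{\gamma(1/4)\log2m}$. This settles the case $k=\infty$.

1. Let $J=\lceil40\log_22k\rceil$ and write $j=uJ+i$ with $0\le i<J$. Lemma 2.1 gives $g_{2^j}\le C4^{-u}/\sqrt{i+1}$. Since $2^{-j-6}\ge(4k)^{-47(u+1)}$, we also have

$$\gamma(2^{-j-6})\le C_D(u+1)^{\log_2D}\,\gamma\big(1/(4k)\big).$$

Summing over $i$ and $u$ in (7) proves the upper bound.

For the lower bound take $m=k$ in (7), and keep only the interval $[1/k,\sqrt{2/k}]$, whose logarithmic length is $\frac12\log2k$. The number $s=\min\{1/4,\sqrt{2/k}\}$ satisfies $s^4\le1/(4k)$. Hence $\gamma\ge D^{-2}\gamma(1/(4k))$ on this interval.

2. Cotype $q$ gives $g_m\le g_1\kappa_m=O(m^{-1/q})$, so the series in (7) converges when $q<\alpha$.

If there is no such $q$, then $\mathcal B^*$ is infinite-dimensional and $q_*\ge\alpha$. By the Maurey–Pisier theorem it contains 2-isomorphic copies of every $\ell_{q_*}^m$. If $q_*=\infty$, then $k=\infty$.

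If $q_*<\infty$, use the basis of such a copy as the rows of the design, and take i.i.d. errors with law (11). Their tails have order $t^{-\alpha}$, so $\mathbb E|\eta|^{q_*}=\infty$. By the law of large numbers and Fatou's lemma,

$$m^{-1/q_*}\,\mathbb E\Big(\sum_{i\le m}|\eta_i|^{q_*}\Big)^{1/q_*}\longrightarrow\infty.$$

The same quantity stays bounded for Gaussian variables. □

We now specialise to the two families of rates considered in [1]. Multiplying $\gamma$ by a constant multiplies $\Pi$ by its square root.

- **A heavy tailed example.** The density $\frac\alpha2(1+|t|)^{-1-\alpha}$, $\alpha>2$, has a rate of order $s^{-2/\alpha}$ [5]. For blocks with this rate, the Gaussian noise level is valid up to a constant, for all designs, exactly when the dual norm has some cotype below $\alpha$.
- **A sub-exponential example.** The density proportional to $e^{-|t|^r}$, $0<r\le1$, has a rate of order $\log^{2/r-2}(1/s)$ [5]. For blocks with this rate, $\Pi\asymp_r(\log2k)^{1/r-1/2}$. The case $r=1$ is that of a true spectral gap.

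We turn to the estimator (1). Define the compatibility factor

$$\mu(\beta)=\sup_{u\in\mathcal B}\frac{\big(\|\beta\|-\|\beta+u\|+\frac12\|u\|\big)_+}{\|\mathbb Xu\|_n},\qquad\text{with }0/0=0.$$

For a decomposable norm, $\|\beta\|-\|\beta+u\|\le\|\mathcal P_\beta u\|-\|\mathcal P_\beta^\perp u\|$. In that case $\mu(\beta)\le\frac32\mu_3(\beta)$, where $\mu_{c_0}$ is the factor used in [6, 1]. For a noise with $n_0$ blocks, put

$$\varrho(\delta)=\sum_{0\le j<\log_2(1/\delta)}\sqrt{8\gamma(2^{-j-3}/n_0)}.$$

**Theorem 3.3.** *Let $\xi\in\mathcal N(\gamma)$, suppose that $\Pi=\Pi(\mathcal B,\gamma)$ is finite, and let $\lambda\ge8\Pi\,w(\mathbb X)/n$. For each $\delta\in(0,1)$, with probability at least $1-\delta$, every solution of (1) satisfies*

$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\inf_{\beta\in\mathcal B}\Big[\|\mathbb X\beta-\mathbf f\|_n^2+\min\big\{2\lambda\|\beta\|,\ \lambda^2\mu(\beta)^2\big\}\Big]+\frac{2\varrho(\delta)^2}n. \tag{12}$$

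*Proof.* We follow the scheme of [6, 1]. By Markov's inequality, $\xi$ lies in $K=\{x:\|\mathbb X^Tx\|_*\le n\lambda/4\}$ with probability at least $1/2$. The Efron–Stein inequality shows that the whole vector $\xi$ satisfies (2) with $\gamma(s/n_0)$ in place of $\gamma(s)$. By Lemma 2.4, $\operatorname{dist}(\xi,K)\le\varrho(\delta)$ with probability at least $1-\delta$. We work on this event.

Let $u=\hat\beta-\beta$ and $t=\|\mathbb Xu\|_n$. Optimality of $\hat\beta$ along the segment joining it to $\beta$ gives

$$\|\mathbb X\hat\beta-\mathbf f\|_n^2-\|\mathbb X\beta-\mathbf f\|_n^2\le\frac2n\langle\xi,\mathbb Xu\rangle+\lambda\|\beta\|-\lambda\|\hat\beta\|-t^2. \tag{13}$$

The right side is at most

$$\lambda\Big(\|\beta\|-\|\hat\beta\|+\frac12\|u\|\Big)+\frac{2\varrho(\delta)}{\sqrt n}\,t-t^2.$$

The bracket is bounded both by $\frac32\|\beta\|$ and by $\mu(\beta)t$. Maximising over $t$ in each case proves (12). □

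The tuning parameter does not depend on $\delta$. For logarithmic rates, the price in the slow rate term $2\lambda\|\beta\|$ cannot be avoided by another tuning or another estimator.

**Theorem 3.4.** *Let $\gamma$ be logarithmic with constant $D$, and let $n$ be an integer with $C_D\le n\le k$. There are a design and an i.i.d. noise in $\mathcal N(\gamma)$ with the following property. For every estimator $\hat{\mathbf f}$ there is $\beta\ne0$ such that, when $\mathbf f=\mathbb X\beta$, with probability at least $9/10$,*

$$\|\hat{\mathbf f}-\mathbf f\|_n^2\ge c_D\Big[\sqrt{\gamma\Big(\frac1{4n}\Big)\log2n}\ \frac{w(\mathbb X)}n\|\beta\|+(\log n)^2\,\frac{\varrho(1/2)^2}n\Big].$$

*Proof.* Take rows $b_1,\dots,b_n$ satisfying (3), so that $w(\mathbb X)\le C\sqrt{\log n}$. Take errors with law (11). Put $T=\frac12\log n$ and $a=\varphi(T)$. Since $\gamma$ is logarithmic,

$$a\ge\frac T2\,\varphi'(T/2)\ge c_D\sqrt{\gamma\big(1/(4n)\big)}\,\log n. \tag{14}$$

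By (3) and duality, the closure of the image of the unit ball under $\mathbb X$ contains the unit ball of $\ell_1^n$. So there are $\beta_i$ with $\mathbb X\beta_i=ae_i$ and $\|\beta_i\|\le2a$.

The density $p$ of $\eta$ is given by $p(\varphi(x))=e^{-|x|}/(2\varphi'(x))$. It is even and non-increasing on $\mathbb R_+$, where $\varphi$ is superadditive. Thus $|y-a|\le\varphi(3)$ implies

$$\frac{p(y-a)}{p(y)}\le e^{T+3}\,\frac{\varphi'(T+3)}{\varphi'(0)}\le C_D\sqrt n\,(\log n)^{C_D}\le\frac n{20}$$

for $n$ large enough in terms of $D$.

Let $\mathbb P_i$ be the law of the data when $\mathbf f=ae_i$, and $\mathbb P_0$ their law when $\mathbf f=0$. The events $A_i=\{|\hat{\mathbf f}-ae_i|<a/\sqrt2\}$ are disjoint, so $\mathbb P_0(A_i)\le1/n$ for some $i$. For that index,

$$\mathbb P_i(A_i)\le e^{-3}+\frac n{20}\,\mathbb P_0(A_i)\le\frac1{10}.$$

Outside $A_i$ the loss is at least $a^2/(2n)$. The result follows from (14), from $w(\mathbb X)\|\beta_i\|\le Ca\sqrt{\log n}$, and from $\varrho(1/2)^2=8\gamma(1/(8n))$. □

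## 4 Application to the Lasso, the group Lasso and other penalties

### 4.1 Computation of the Lasso dimension

**Lemma 4.1.**

1. *For the $\ell_1$ norm on $\mathbb R^p$, $k=p$.*
2. *For the group Lasso norm with $M$ groups of arbitrary sizes, $M\le k\le(2M)^4$.*
3. *For the nuclear norm on $d_1\times d_2$ matrices, $d\le k\le(2d)^4$, where $d=\min(d_1,d_2)$.*

*Proof.* The first assertion and the lower bounds are immediate. In the Schatten class $S_q$, $q\ge2$, the Clarkson–McCarthy inequality gives $\sum\|b_i\|_q^q\le\mathbb E\|\sum\varepsilon_ib_i\|_q^q$. Together with (3), it shows that $k\le4^q$ whenever $\mathcal B^*$ is 2-isomorphic to a subspace of $S_q$.

On matrices of rank at most $d$, the operator norm is within a factor 2 of the $S_q$ norm for $q=2\log_22d$. This proves assertion 3. The dual group norm is the operator norm of a block diagonal matrix with $M$ columns, which proves assertion 2. □

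### 4.2 Tuning in the sub-exponential example

Let $\gamma(s)=\sigma^2\log^{2/r-2}(1/s)$ on $(0,1/4]$, with $0<r\le1$, and let $\xi\in\mathcal N(\gamma)$. For a given design, the noise level can be bounded in the quotient $\mathcal B/\ker\mathbb X$, whose Lasso dimension is at most $\min(k,n)$. We combine this observation with Theorem 3.2, the proof of Theorem 3.3 and the usual bounds on Gaussian maxima.

For the Lasso with columns normalised by $\|\mathbb Xe_j\|_n\le1$, inequality (12) holds with

$$\lambda=C_r\,\sigma\,\big(\log2\min(n,p)\big)^{1/r-1/2}\sqrt{\frac{\log2p}n}.$$

For the group Lasso with groups $G_1,\dots,G_M$, it holds with

$$\lambda=\frac{C_r\,\sigma\,(\log2M)^{1/r-1/2}}n\Big(\max_l\|\mathbb X_{G_l}\|_{\mathrm F}+\sqrt{\log2M}\,\max_l\|\mathbb X_{G_l}\|_{\mathrm{op}}\Big).$$

Both choices allow all $n$ errors to form one dependent block. For the group Lasso, the factor multiplying the Gaussian choice does not involve the sizes of the groups.

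### 4.3 Local rates for norms of non-trivial type

Suppose that $\mathcal B$ has type $a\in(1,2]$ with constant $T$, that is,

$$\Big(\mathbb E\Big\|\sum_i\varepsilon_i\beta_i\Big\|^2\Big)^{1/2}\le T\Big(\sum_i\|\beta_i\|^a\Big)^{1/a}.$$

This covers the Lebesgue, Sobolev, Besov and Schatten norms whose integrability exponents lie strictly between 1 and $\infty$. For such norms the localised Gaussian bound is also preserved, with no logarithmic loss. Put $q=a/(a-1)$ and

$$L=CT\sum_{j\ge0}2^{-j/q}\sqrt{\gamma(2^{-j-6})}.$$

This number is finite for every logarithmic rate, and for $\gamma(s)=s^{-2/\alpha}$ when $\alpha>q$.

**Theorem 4.1.** *Let $\xi\in\mathcal N(\gamma)$ and let $\hat\beta$ minimise $\|\mathbf Y-\mathbb X\beta\|_n^2$ over $\|\beta\|\le\rho$. Suppose that $t>0$ satisfies the Gaussian condition*

$$\mathbb E\sup\big\{\langle G,\mathbb Xu\rangle:\ \|u\|\le2\rho,\ \|\mathbb Xu\|_n\le t\big\}\le nt^2.$$

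*Then for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\inf_{\|\beta\|\le\rho}\|\mathbb X\beta-\mathbf f\|_n^2+(1+L/\delta)^2\,t^2.$$

*Proof.* Equip $\mathcal B$ with the norm $\|u\|'=\max\{\|u\|/(2\rho),\ \|\mathbb Xu\|_n/t\}$. If $\|\beta_i\|'\le1$ for $i\le m$, the $L^2$ norm of $\|\sum\varepsilon_i\beta_i\|'$ is at most $Tm^{1/a}+m^{1/2}\le2Tm^{1/a}$. By the Cauchy–Schwarz and Kahane inequalities,

$$\sum_ib_i(\beta_i)=\mathbb E\Big(\sum_i\varepsilon_ib_i\Big)\Big(\sum_i\varepsilon_i\beta_i\Big)\le CTm^{1/a}\,\mathbb E\Big\|\sum_i\varepsilon_ib_i\Big\|_*'.$$

The new norm therefore has $g_m\le g_1\kappa_m\le CTm^{-1/q}$, and its price is at most $L$ by Theorem 3.1. By Markov's inequality, $\|\mathbb X^T\xi\|_*'\le Lnt^2/\delta$ with probability at least $1-\delta$.

For $\|\beta\|\le\rho$, inequality (13) holds with $\lambda=0$. With $x=\|\mathbb X(\hat\beta-\beta)\|_n$ we have $\|\hat\beta-\beta\|'\le1+x/t$. So the right side of (13) is at most

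$$\frac{2L}\delta\,(t^2+tx)-x^2\le(1+L/\delta)^2\,t^2.\qquad\square$$

## Conclusion

For centred errors made of independent blocks with a weak spectral gap, the worst-case loss relative to Gaussian noise is governed by the geometry of the regularisation norm. For constant and logarithmic rates its exact order is given by the Lasso dimension. Independent scalar errors already attain this order, so dependence inside the blocks costs only a constant. For the rates $s^{-2/\alpha}$ with $\alpha>2$, the cotype of the dual norm decides whether the loss is bounded. We leave open the description of the worst noise for one fixed design, and the exact order of the price for polynomial rates.
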